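# Learning decision trees from discriminative feature feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who holds a decision tree can explain a learner's mistake by naming the test at which two instances part ways. This teacher is the basic example of discriminative feature feedback. The known mistake bounds for it are quadratic in the number of leaves $m$, and the models learned can be of quadratic size. We show that neither is necessary. The optimal mistake bound is $\Theta(m\log m)$, and a deterministic polynomial-time algorithm makes $O(m\log^4 m)$ mistakes. A second polynomial-time algorithm makes at most $2m^2$ mistakes and always predicts with a decision tree that has fewer than $2m$ leaves. The upper bounds hold for any instance space, any labeling of the leaves, and any set of features, finite or infinite.

## 1 Introduction

An expert who corrects a prediction can often say what the learner overlooked. Dasgupta, Dey, Roberts and Sabato [3] formalized this as *discriminative feature feedback*. The learner supports each prediction with an earlier instance that has the predicted label. When the prediction is wrong, the teacher names a feature that tells the two instances apart.

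Where do such features come from? One answer given in [3] is that the teacher has a decision tree, such as a field guide's identification key, and names the feature at the lowest common ancestor of the two instances' leaves. We call this a *tree teacher*. The analysis in [3] uses the tree only to show that suitable features exist, and then treats its leaves as unrelated clusters.

In this paper we ask what is lost in that step. Can a learner exploit the hierarchy behind the explanations? And can it get a small tree back?

### 1.1 Flat versus hierarchical teachers

The general model of [3] has $m$ clusters, and any two with different labels are separated by some feature. The algorithm given there learns one conjunction per cluster and makes at most $m^2$ mistakes. Dasgupta and Sabato [4] showed that $\Omega(m^2)$ mistakes are unavoidable in this model.

The algorithm of [3] can make quadratically many mistakes against a tree teacher too: the example in its own lower bound [3, Theorem 5] is a decision list. A test near the root belongs to the conjunctions of many leaves, and is learned separately for each. Since every mistake adds a literal, the resulting model is also of quadratic size.

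Sharing tests between leaves is not straightforward. The teacher names a feature rather than a node, and one feature may be tested in many branches. The learner is not told the depth of the test or the leaf of the instance. It cannot choose the instances or compare two old ones, and it gets no explanation when its label happens to be right.

### 1.2 Contributions

Our first result is that the optimal mistake bound against a tree teacher is $\Theta(m\log m)$. The upper bound comes from a reduction to predicting the entries of a Boolean matrix. The reduction cannot always tell what the teacher's answer says about this matrix, so it guesses. We show that at most $m-1$ guesses are ever wrong.

Next, we give a polynomial-time predictor for this matrix. It yields an efficient learner with $O(m\log^4 m)$ mistakes.

Both results depend on the teacher's rule for choosing features. If the teacher may name any feature of its tree that separates the two leaves, every learner can be forced to make $\Omega(m^2)$ mistakes.

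Lastly, we give an efficient learner whose hypotheses are decision trees with at most $2m-1$ leaves, and which makes at most $2m^2$ mistakes. For tree teachers, this answers the question in [3] of whether a more concise model can be learned with the same guarantees, up to a factor of two in the mistake bound.

### 1.3 Other related work

Later work on discriminative feature feedback has mainly addressed teacher errors [4, 11]. Its bounds remain quadratic when there are no errors. Bar Oz, Lechner and Sabato [1] characterize the optimal deterministic mistake bound of a general teacher class by a combinatorial dimension. They also give a bound of $RM$ for $R$ conjunctions of $M$ literals each, which is again quadratic for deep trees.

Other kinds of feedback about trees have been studied for learners that choose their own queries. Hopkins et al. [7] use same-leaf queries, and Zou et al. [15] use comparisons to discover a hierarchy of features.

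Without explanations, small trees are hard to find. Koch, Strassle and Tan [8] show that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient distribution-free learner outputs a tree within any constant factor of the target's size, even with membership queries.

Our predictors use known tools. One is weighted majority [9]. The other uses matrix exponentiated gradient updates [14], with a second-order correction in the style of [2, 13]. The idea of learning an unknown linear order by such updates, through a low-norm factorization of the triangular matrix, is due to Hazan, Kale and Shalev-Shwartz [6]. We combine it with heavy and light edges [12]. Our $\Omega(m\log m)$ bound is a sorting argument, like those for learning total orders [5]. The skeleton in Section 5 is a compressed trie [10].

## 2 The feedback model

Suppose the teacher classifies an animal by asking first about **has-feathers**, then about **gives-milk**, and then about **has-gills**, stopping at the first "yes". A round might go as follows.

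- A new animal is presented: *penguin*.
- The learner predicts `fish`, and points to *herring*.
- The teacher answers `bird`, and names **has-feathers**.

The feature **has-gills** also distinguishes these two animals. A tree teacher names **has-feathers** because it is the first question on which they differ.

### 2.1 Tree teachers

Let $\mathcal X$ be any instance space and $\Phi$ any set of Boolean features on it. A *literal* is a feature or its negation. The teacher has a binary decision tree $T$ with at most $m$ leaves, where $m\ge2$. Each internal node tests a feature, and its two outgoing edges carry the two literals of that feature. Each leaf has a label. Both features and labels may be repeated.

We assume that no feature is tested twice on one root-to-leaf path. This loses no generality: the second test never separates two instances, so it can be removed without changing the teacher's answers.

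For a node $v$, let $P(v)$ be the set of literals on the path from the root to $v$, ordered from the root down. An instance reaches $v$ if and only if it satisfies all of $P(v)$. For an instance $r$, we write $P(r)$ for the set belonging to its leaf.

### 2.2 The learning protocol

The learner starts with one labeled instance $r_1$. Each round then proceeds as in Figure 1.

> - An instance $x$ arrives.
> - The learner shows an earlier instance $r$ and predicts that $x$ has the label of $r$.
> - If the prediction is wrong, the teacher gives the label of $x$ and the **reply for $(x,r)$**: the first literal of $P(r)$ that $x$ violates.

*Figure 1: A round of interaction with a tree teacher.*

The reply is the feature at the lowest common ancestor of the two leaves, with the polarity that is true of $r$. Thus $x$ follows the path of $r$ down to the node that tests the reply, and takes the other edge there.

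The learner need not know $\Phi$. Once a feature has been named, the learner can evaluate it in unit time and can recognize it when it is named again.

### 2.3 Does the choice of feature matter?

Feedback in the sense of [3] may use any feature that is true on all instances of one leaf and false on all instances of the other. With that freedom, a small tree does not help, even if the teacher names only features that the tree tests.

**Theorem 1** *Suppose the teacher may name any feature tested in $T$ that separates the two leaves. For $m=2n+2$, every learner can be forced to make at least $(n^2-1)/4$ mistakes in expectation.*

The proof, a variant of the lower bound of [4], is in Appendix A. From here on, the teacher is that of Figure 1.

## 3 An algorithm with a near-linear mistake bound

### 3.1 The algorithm

The algorithm, shown in Figure 2, maintains:

- a list $\Lambda$ of the literals that have occurred as replies;
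- labeled *representatives* $r_1,r_2,\ldots$, numbered in order of creation, where each index $w>1$ has a *parent* $p(w)<w$ and a literal called its *key*;
- for each index $u>1$, a set $D[u]$ of *pending* literals, each stored with a labeled *witness* instance; and
- a *predictor*, which supplies a bit $\widehat A(\ell,u)$ for each $\ell\in\Lambda$ and $u>1$, and accepts *corrections* $(\ell,u,b)$ asserting that this bit should be $b$.

The list $\Lambda$ and each set $D[u]$ start empty. Each representative has a rule, which is a set of literals read as a conjunction:
$$C[1]=\emptyset,\qquad C[u]=D[u]\cup\{\ell\in\Lambda:\widehat A(\ell,u)=1\}\quad\text{for } u>1.$$

> Given $x$, let $u$ be the **largest** index such that $x$ satisfies $C[u]$. Show $r_u$ and predict its label. If this is wrong, get the reply $\ell$ and use the first case that applies.
>
> - **(a)** If $\ell\notin\Lambda$: append $\ell$ to $\Lambda$.
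> - **(b)** If $u$ has a child $w$ with key $\ell$: pick $\ell'\in C[w]$ that $x$ violates.
>   - **(b1)** If $\ell'\in D[w]$, remove it from $D[w]$ and make its witness a new representative, with parent $w$ and key $\ell'$.
>   - **(b2)** Otherwise, send the correction $(\ell',w,0)$.
> - **(c)** If $u=1$: make $x$ a new representative, with parent $1$ and key $\ell$.
> - **(d)** Otherwise: add $\ell$ to $D[u]$ with witness $x$, and send the correction $(\ell,u,1)$.

*Figure 2: Learning from a tree teacher.*

In case (b), the literal $\ell'$ exists because $w>u$.

Informally, each representative is responsible for a subtree of $T$, and its rule tries to describe the path to the root of that subtree. A reply may come from above this root or from inside the subtree. Case (d) always guesses "above". Case (b1) detects a wrong guess and turns it into a new representative.

### 3.2 Mistake bounds

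**Theorem 2** *Against any tree teacher with at most $m$ leaves:*

1. *there is a deterministic learner that makes $O(m\log m)$ mistakes;*
2. *there is a deterministic learner that makes $O(m\log^4m)$ mistakes and takes $\mathrm{poly}(m)$ time per round.*

*Neither learner needs to know $m$.*

For the analysis, we give each representative a *top node* in $T$. Let $t(1)$ be the root. If $w$ has parent $u$ and key $\ell$, take the node on the path of $r_u$ that tests $\ell$, and let $t(w)$ be its child off that path.

The *segment* of $u$ is the path from $t(u)$ to the leaf of $r_u$. Its set of literals is $S(u)=P(r_u)\setminus P(t(u))$. The matrix to be predicted is
$$A(\ell,u)=\mathbf 1[\ell\in P(t(u))].$$
A correction $(\ell,u,b)$ is *true* if $b=A(\ell,u)$, and *false* otherwise.

The algorithm maintains three invariants. The first ensures that $r_w$ reaches $t(w)$, so that these definitions make sense.

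(I-1) If $w$ has parent $u$ and key $\ell$, then $\ell$ is the reply for $(r_w,r_u)$, and $\ell\in S(u)$.

(I-2) If $\ell\in D[u]$ has witness $x$, then $\ell$ is the reply for $(x,r_u)$.

(I-3) For each $u$, the keys of its children and its pending literals are all distinct.

To check them, note that cases (c) and (d) are reached only if $\ell$ is not the key of a child of $u$. Nor is $\ell$ pending at $u$, since $x$ satisfies $C[u]$ and violates $\ell$. In case (c) we also have $\ell\in P(r_1)=S(1)$. So these cases preserve the invariants.

In case (b), the reply is the key of $w$, so $x$ reaches $t(w)$. As $x$ violates $\ell'$,
$$\ell'\notin P(t(w)).\tag{1}$$
In case (b1), (I-2) gives $\ell'\in P(r_w)$. Hence $\ell'\in S(w)$, and (I-1) holds for the new representative. The literal $\ell'$ changes from a pending literal into a key, which preserves (I-3). Cases (a) and (b2) do not affect the invariants.

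**Lemma 3** *The segments are vertex-disjoint. In particular, there are at most $m$ representatives, and $\sum_u|S(u)|\le m-1$.*

PROOF: We show by induction that the segments are disjoint and that their union is closed under taking ancestors. This holds for the first segment.

Let $w$ be a new representative with parent $u$, and let $v$ be the parent of $t(w)$ in $T$. By (I-1), $v$ lies on the segment of $u$. Suppose $t(w)$ lies on an earlier segment, that of $z$. Then $z\ne u$, since $t(w)$ is off the path of $r_u$. By disjointness, $v$ is not on the segment of $z$, so $t(z)=t(w)$. By (I-1) for $z$, the node $v$ lies on the segment of $p(z)$, and therefore $p(z)=u$. So $z$ and $w$ have the same parent and key, contradicting (I-3).

Thus $t(w)$ is outside the earlier union, and by closure so are its descendants. The new segment is therefore disjoint from the old ones. Closure is preserved because $v$ is already in the union.

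Finally, the segment of $u$ contains one leaf and $|S(u)|$ internal nodes. □

**Lemma 4** *Whatever predictor is used, every correction contradicts the current prediction, and at most $m-1$ corrections are false. If $N$ corrections are sent, the algorithm makes at most $N+3(m-1)$ mistakes.*

PROOF: In case (b2), $\ell'\in C[w]\setminus D[w]$, so $\widehat A(\ell',w)=1$. This correction is true by (1).

In case (d), $\ell\in\Lambda\setminus C[u]$, so $\widehat A(\ell,u)=0$. Since $\ell\in P(r_u)$, this correction is false only if $\ell\in S(u)$. A pair $(\ell,u)$ triggers case (d) at most once, because from then on $\ell$ is either pending at $u$ or the key of a child of $u$. By Lemma 3, there are at most $m-1$ false corrections.

Case (a) occurs at most $2(m-1)$ times, once per literal of $T$. Cases (b1) and (c) create representatives, so together they occur at most $m-1$ times. Every other mistake sends a correction. □

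It remains to choose the predictor. Number the literals of $T$ by distinct integers in $[2m]=\{1,\ldots,2m\}$, in the order in which they enter $\Lambda$. Those that never enter get unused numbers. The learner knows the number of every literal in $\Lambda$, and we identify literals with their numbers.

**Lemma 5** *Given $m$, there is a deterministic predictor that receives $O(m\log m)$ corrections in any run of the algorithm.*

PROOF: An *expert* consists of a full binary tree with at most $m$ leaves, a number in $[2m]$ on each edge, and a node for each $u\in[m]$. It predicts $1$ on $(\ell,u)$ if $\ell$ occurs on the path to the node of $u$. There are $E\le4^m(2m)^{3m}$ experts. In any finite run, one of them agrees with $A$, namely $T$ with its top nodes.

Start with unit weights and predict by weighted majority. On each correction, halve the weight of every expert that disagrees with it. Each correction contradicts the majority, so it multiplies the total weight by at most $3/4$. By Lemma 4, the expert that agrees with $A$ keeps weight at least $2^{-m}$. Therefore $E(3/4)^N\ge2^{-m}$, and $N=O(m\log m)$. □

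**Lemma 6** *Given $m$, there is a deterministic predictor that takes $\mathrm{poly}(m)$ time per round and receives $O(m\log^4m)$ corrections in any run of the algorithm.*

We prove this in Section 4.

**Proof of Theorem 2:** When $m$ is known, combine Lemma 4 with Lemma 5 or Lemma 6. Otherwise, try the guesses $2,4,8,\ldots$ for $m$. Restart with the next guess whenever the number of mistakes, representatives or literals exceeds its bound for the current guess. The first guess that is at least $m$ is never abandoned, and the mistake bounds up to that guess sum geometrically. □

The first bound of Theorem 2 is optimal up to a constant, as we show in Appendix B.

**Theorem 7** *For every learner, possibly randomized, there is a tree teacher with $m$ leaves against which it can be forced to make at least $\frac13\lfloor m/2\rfloor\log_3\lceil m/2\rceil$ mistakes in expectation. This holds with two labels, $\mathcal X=\{0,1\}^{m-1}$, and the coordinates as features.*

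## 4 An efficient predictor

The parent pointers organize the representatives into a tree that the learner knows. What it does not know is which literals lie on each segment, and in what order. We use the pointers to write each entry of $A$ as a sum of comparisons within segments, and then learn these comparisons by multiplicative updates.

### 4.1 The predictor

Let $h=\lceil\log_2m\rceil+1$. The *size* of a representative is its current number of descendants under the parent pointers, counting itself. Its *rank* is $\lfloor\log_2(\text{size})\rfloor$, which lies in $\{0,\ldots,h-1\}$. Call $z>1$ *heavy* if it has the same rank as $p(z)$, and *light* otherwise. This status may change over time. Let $\mathrm{anc}(w)$ consist of $w$ and its ancestors other than $1$.

We work in dimension $d=4m^2+m$, with orthonormal basis vectors $e_{u,\ell}$, $f_{z,\ell}$ and $g_z$, for $u,z\in[m]$ and $\ell\in[2m]$. Using the current statuses, define the symmetric matrix
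$$B(\ell,w)=\sum_{\substack{z\in \mathrm{anc}(w)\\ z\text{ heavy}}}f_{z,\ell}f_{z,\ell}^\top+\frac12\sum_{\substack{z\in \mathrm{anc}(w)\\ z\text{ light}}}\left(e_{p(z),\ell}\,g_z^\top+g_z\,e_{p(z),\ell}^\top\right).$$
The summands act on disjoint sets of coordinates, so the operator norm of $B(\ell,w)$ is at most $1$.

The predictor keeps a symmetric matrix $Z$, initially zero. Let $W=\exp(Z)/d$ and $\eta=1/(8h^2)$.

- To predict, it estimates $\operatorname{Tr}(WB(\ell,w))$ to within $1/8$. It sets $\widehat A(\ell,w)=1$ if and only if the estimate is at least $1/2$.
- On a correction $(\ell,w,b)$, it adds $\eta\xi B-\eta^2B^2$ to $Z$, where $B=B(\ell,w)$ and $\xi=2b-1$.

### 4.2 Bounding the corrections

We first show that a single matrix of small trace gives all the right answers.

**Lemma 8** *For any finite run, there is a positive semidefinite matrix $U$ with $\operatorname{Tr}U\le6mh$ such that, at all times and for all $\ell\in\Lambda$ and $w>1$,*
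$$\operatorname{Tr}\big(UB(\ell,w)\big)=A(\ell,w),\qquad \operatorname{Tr}\big(UB(\ell,w)^2\big)\le h^2.$$

PROOF: We begin with two facts about ranks. First, $\mathrm{anc}(w)$ has at most $h-1$ light members, since rank never increases from parent to child and drops at each light child.

Second, at most $h$ children of any $u$ are ever heavy. Indeed, suppose two children are heavy at times when $u$ has the same rank $j$. Sizes only grow, so at the later time both have size at least $2^j$. Then $u$ has rank more than $j$, a contradiction.

For $z>1$, let $Q(z)=P(t(z))\setminus P(t(p(z)))$. The sets $Q(z)$ for $z\in\mathrm{anc}(w)$ partition $P(t(w))$, so
$$A(\ell,w)=\sum_{z\in\mathrm{anc}(w)}\mathbf 1[\ell\in Q(z)].\tag{2}$$

Fix $u$, and list $S(u)$ in path order as $\ell_1,\ldots,\ell_s$. Say that a child $z$ of $u$ has *position* $j$ if its key is $\ell_j$. Then
$$Q(z)=\{\ell_1,\ldots,\ell_{j-1},\neg\ell_j\}.$$
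Hence $\ell\in Q(z)$ if and only if the position of $z$ lies in the interval
$$I(u,\ell)=\begin{cases}\{i+1,\ldots,s\}&\text{if }\ell=\ell_i,\\ \{i\}&\text{if }\ell=\neg\ell_i,\\ \emptyset&\text{otherwise.}\end{cases}$$

Consider vectors indexed by the dyadic subintervals of $\{1,\ldots,2^{h-1}\}$. The interval $I(u,\ell)$ is a disjoint union of at most $2h$ of these. Let $\alpha_{u,\ell}$ be the indicator vector of its pieces. Let $\beta_z$ be the indicator vector of the $h$ dyadic intervals that contain the position of $z$. Then
$$\langle\alpha_{p(z),\ell},\beta_z\rangle=\mathbf 1[\ell\in Q(z)],\qquad\|\alpha_{u,\ell}\|^2\le2h,\qquad\|\beta_z\|^2=h.$$
Finally, let $\gamma_{z,\ell}$ be a unit vector if $\ell\in Q(z)$ and $z$ is heavy at some time in the run. Otherwise let it be zero.

Let $U$ be the Gram matrix obtained by assigning $\alpha_{u,\ell}$, $\gamma_{z,\ell}$ and $\beta_z$ to the coordinates $e_{u,\ell}$, $f_{z,\ell}$ and $g_z$, and the zero vector to unused coordinates. Each $z\in\mathrm{anc}(w)$, heavy or light, contributes $\mathbf 1[\ell\in Q(z)]$ to $\operatorname{Tr}(UB(\ell,w))$. With (2), this gives the first identity.

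Since the summands of $B$ have disjoint supports,
$$\operatorname{Tr}(UB^2)=\sum_{z\text{ heavy}}\|\gamma_{z,\ell}\|^2+\frac14\sum_{z\text{ light}}\left(\|\alpha_{p(z),\ell}\|^2+\|\beta_z\|^2\right)\le1+\frac{3h(h-1)}4\le h^2.$$
Here the sums run over $\mathrm{anc}(w)$, and the first is at most $1$ by (2).

For the trace, each $u$ has at most $2|S(u)|$ nonzero vectors $\alpha_{u,\ell}$. Its children have at most $h|S(u)|$ nonzero vectors $\gamma_{z,\ell}$ in total. By Lemma 3, the vectors $\alpha$, $\gamma$ and $\beta$ contribute at most $4mh$, $mh$ and $mh$, respectively. □

**Proof of Lemma 6:** Fix a finite run, take $U$ from Lemma 8, and let $\tau=6mh$. We track the potential
$$\Psi=\operatorname{Tr}(U\ln W)-\operatorname{Tr}W.$$
Initially $\Psi\ge-\tau\ln d-1$. Klein's inequality states that $\operatorname{Tr}(U\ln U-U\ln W-U+W)\ge0$ for positive semidefinite $U$ and positive definite $W$. So at all times $\Psi\le\operatorname{Tr}(U\ln U)\le\tau\ln\tau$.

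Consider a correction $(\ell,w,b)$ that changes $W$ to $W'$. By Lemma 8, the first term of $\Psi$ changes by
$$\eta\xi\operatorname{Tr}(UB)-\eta^2\operatorname{Tr}(UB^2)\ \ge\ \eta\xi A(\ell,w)-\eta/8.$$
For the second term we use the Golden–Thompson inequality, $\operatorname{Tr}e^{M+M'}\le\operatorname{Tr}(e^Me^{M'})$ for symmetric $M,M'$. Together with the scalar bound $e^{a-a^2}\le1+a$ for $|a|\le1/2$, it gives
$$\operatorname{Tr}W'\le\operatorname{Tr}\big(We^{\eta\xi B-\eta^2B^2}\big)\le\operatorname{Tr}W+\eta\xi\operatorname{Tr}(WB).$$
The correction contradicts the prediction, so $\xi\operatorname{Tr}(WB)\le\xi/2+1/8$. The change in $\Psi$ is therefore at least
$$\eta\xi\big(A(\ell,w)-\tfrac12\big)-\eta/4.$$
This equals $\eta/4$ for a true correction and $-3\eta/4$ for a false one.

Fewer than $m$ of the $N$ corrections are false, so $\eta(N-4m)/4\le\tau\ln(\tau d)+1$. Thus
$$N\le4m+32h^2\big(\tau\ln(\tau d)+1\big)=O(m\log^4m).$$

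As for running time, the entries of $Z$ are integer multiples of $\eta^2/4$, and its operator norm is at most $2\eta N$. Polynomially many terms of the Taylor series of $\exp(Z)$, computed in exact arithmetic, therefore give the required accuracy. □

## 5 An algorithm that learns a small tree

The rules of Figure 2 may be long, and they need not form a tree. We now give a different learner whose hypothesis is always a small decision tree.

### 5.1 The algorithm

The learner stores labeled instances from distinct leaves of $T$. Their *skeleton* $K$ is the tree formed by these leaves and their pairwise lowest common ancestors. The skeleton edge from $a$ to its child $b$ carries the literal of $a$'s feature that lies in $P(b)$. The learner knows the shape of $K$, these literals, and the instance at each leaf. Initially $K$ is a single leaf holding $r_1$.

The learner also keeps two kinds of records about skeleton nodes.

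- A *positive record* $(\ell,b)$ comes with a labeled witness $x$. It asserts that $\ell$ is the first literal of $P(b)$ that $x$ violates.
- A *negative record* $(\ell,c)$ asserts that $\ell\notin P(c)$. It *excludes* $\ell$ at $c$ and at every skeleton ancestor of $c$.

A positive record $(\ell,b)$ is *open* if no edge of the skeleton path from the root to $b$ carries $\ell$. Its *anchor* is the highest node of that path at which $\ell$ is not excluded.

An open record points to a node of $T$ whose position is uncertain. The algorithm of Figure 3 tests for that node just below the anchor, and moves the test down as evidence arrives.

> **Grow.** While some open record $(\ell,b)$ has anchor $b$, insert a skeleton node immediately above $b$. Its $\ell$-edge leads to $b$, and its $\neg\ell$-edge leads to a new leaf holding the witness.
>
> **Build the hypothesis.** Start from a copy of $K$. For each open record $(\ell,b)$, with anchor $c$, place a *guard* for $\ell$ on the edge from $c$ towards $b$, unless that edge already has one for $\ell$. Instances that satisfy $\ell$ pass through the guard. The others go to a new leaf, which holds any stored instance from the *other* skeleton subtree of $c$.
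>
> **Predict.** Route $x$ through the hypothesis. Show the instance at the leaf reached, and predict its label.
>
> **On a mistake** with reply $\ell'$:
> - If $x$ ended at a skeleton leaf $b$, add the positive record $(\ell',b)$ with witness $x$.
> - If $x$ was diverted by a guard for $\ell$ on an edge out of $c$:
>   - If $\ell'$ is a literal of the feature tested at $c$, add the negative record $(\ell,c)$.
>   - Otherwise, add the positive record $(\ell',c)$ with witness $x$.
> - Grow and build again.

*Figure 3: Learning a small decision tree from a tree teacher.*

### 5.2 Size and mistake bounds

**Theorem 9** *Against any tree teacher with at most $m$ leaves, the algorithm of Figure 3 makes at most $2m(m-1)$ mistakes and takes $\mathrm{poly}(m)$ time per round. Each of its hypotheses is a decision tree with at most $2m-1$ leaves.*

There are two invariants.

(I-4) $K$ is the skeleton of the stored instances.

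(I-5) Every record is correct.

By (I-5), $\ell$ is never excluded at $b$ when $(\ell,b)$ is a positive record, so anchors exist.

For an open record $(\ell,b)$, let $v(\ell,b)$ be the node of $T$ on the path to $b$ that tests $\ell$. Since the record is open, this node is not in $K$. If the anchor has a skeleton parent $a$, then $\ell\notin P(a)$, and so
$$v(\ell,b)\text{ is a proper descendant of }a.\tag{3}$$

To check (I-4), suppose the anchor is $b$. Then $v=v(\ell,b)$ lies strictly between $b$ and its skeleton parent, or above $b$ if $b$ is the skeleton's root. The witness leaves the path to $b$ at $v$. It enters a subtree with no stored instance, since $v\notin K$. Storing the witness therefore adds exactly $v$ and one new leaf to the skeleton, in the positions used by the algorithm.

To check (I-5), note first that a record made at a skeleton leaf is correct by the definition of the reply. At a guard on an edge out of $c$, the instance shown reaches $c$ in $T$ and differs from $x$ on the feature tested there. The reply is thus either a literal of that feature, or the first literal of $P(c)$ that $x$ violates. In the first case, $x$ reaches $c$ in $T$ and violates $\ell$, so $\ell\notin P(c)$. In the second case, the positive record is correct.

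**Lemma 10** *If $K$ has $n$ leaves, the hypothesis has at most $2(m-n)$ guards.*

PROOF: Consider the pairs $(\ell,c)$ such that $c$ is the anchor of an open record $(\ell,b)$. Each pair accounts for at most two guards, one on each edge out of $c$. Choose one record for each pair, and map the pair to $v(\ell,b)$. At most $m-n$ internal nodes of $T$ lie outside $K$, so it suffices to show that this map is injective.

Suppose $(\ell,c)$ and $(\ell',c')$ map to the same node $v$, through records at $b$ and $b'$. Let $q$ be the lowest common ancestor of $b$ and $b'$. Since $q\in K$ and $v\notin K$, the node $q$ is a proper descendant of $v$. Both paths therefore use the same edge out of $v$, and $\ell=\ell'$.

By (3), $q$ is strictly below the skeleton parents of $c$ and $c'$, where these exist. Hence both anchors lie on the skeleton path from the root to $q$. Each is the highest node on that path at which $\ell$ is not excluded, so $c=c'$. □

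**Lemma 11** *Every mistake creates a record for a pair that had no record before.*

PROOF: By (I-5), no pair has records of both kinds. A negative record $(\ell,c)$ is new because $\ell$ was not excluded at the anchor $c$.

Now suppose $x$ arrives at skeleton node $c$ in the hypothesis, and let $(\ell',c)$ be an existing positive record. If the record is not open, $\ell'$ is on the skeleton path to $c$. If it is open, the growth step ensures that its anchor is strictly above $c$, so that path has a guard for $\ell'$. Either way, $x$ satisfies $\ell'$. Since $x$ violates the reply, a positive record created for the reply is new. □

**Proof of Theorem 9:** By Lemma 10, the hypothesis has at most $n+2(m-n)\le2m-1$ leaves.

By Lemma 11, it remains to count records. A positive record $(\ell,b)$ is determined by $b$ and its ancestor that tests $\ell$. A negative record $(\ell,c)$ arises from a positive record $(\ell,b)$ with $b$ below $c$. Since $\ell\notin P(c)$, the literal $\ell$ lies on an edge below $c$. This record is determined by $c$ and the lower end of that edge.

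So the records of each kind number at most the pairs consisting of a node of $T$ and a proper descendant. There are at most $m(m-1)$ such pairs. This follows by induction: the root contributes at most $2m-2$, and its two subtrees at most $(m-1)(m-2)$ together.

Every step takes time polynomial in the size of the skeleton and the number of records. □

## 6 Conclusions and further directions

A teacher who always names the first point of divergence conveys more than one who names an arbitrary separating feature. It reduces the optimal number of mistakes from $\Theta(m^2)$ to $\Theta(m\log m)$. It also lets an efficient learner keep a tree less than twice the size of the teacher's.

Two questions remain open. Can a polynomial-time learner attain $O(m\log m)$ mistakes, removing our extra factor of $\log^3m$? And can a single efficient learner have both a near-linear mistake bound and hypotheses that are trees of near-linear size?

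## References

[1] O. Bar Oz, T. Lechner, and S. Sabato. Discriminative feature feedback with general teacher classes. arXiv:2510.07245, 2025.

[2] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[3] S. Dasgupta, A. Dey, N. Roberts, and S. Sabato. Learning from discriminative feature feedback. In *Advances in Neural Information Processing Systems*, 2018.

[4] S. Dasgupta and S. Sabato. Robust learning from discriminative feature feedback. In *Artificial Intelligence and Statistics*, 2020.

[5] S. Goldman, R. Rivest, and R. Schapire. Learning binary relations and total orders. *SIAM Journal on Computing*, 22(5):1006–1034, 1993.

[6] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *Conference on Learning Theory*, 2012.

[7] M. Hopkins, D. Kane, S. Lovett, and M. Moshkovitz. Bounded memory active learning through enriched queries. In *Conference on Learning Theory*, 2021.

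[8] C. Koch, C. Strassle, and L.-Y. Tan. Superconstant inapproximability of decision tree learning. In *Conference on Learning Theory*, 2024.

[9] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[10] D. Morrison. PATRICIA: practical algorithm to retrieve information coded in alphanumeric. *Journal of the ACM*, 15(4):514–534, 1968.

[11] S. Sabato. Improved robust algorithms for learning with discriminative feature feedback. In *Artificial Intelligence and Statistics*, 2023.

[12] D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[13] J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. In *International Conference on Machine Learning*, 2014.

[14] K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018, 2005.

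[15] J. Zou, K. Chaudhuri, and A. Kalai. Crowdsourcing feature discovery via adaptively chosen comparisons. arXiv:1504.00064, 2015.

## A Proof of Theorem 1

PROOF: Let $\mathcal X$ be an $n\times n$ grid, and let $\Phi$ contain all Boolean functions on it. Label the points positive or negative, independently and uniformly. The root of $T$ tests the label itself. Its positive subtree is a decision list on the $n$ row indicators, and its negative subtree is a decision list on the $n$ column indicators. There are $2n+2$ leaves. Each nonempty leaf consists of the positive points of one row or the negative points of one column.

Consider the positive leaf of row $i$ and the negative leaf of column $j$. If the point $(i,j)$ is positive, the indicator of row $i$ separates them. Otherwise, the indicator of column $j$ does. The teacher answers accordingly, and never needs to name the root's feature.

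Each round thus reveals the labels of at most two new points. After the initial example, the adversary can present a point whose label is independent of the history for at least $(n^2-1)/2$ rounds. Each such round is a mistake with probability $1/2$. □

## B Proof of Theorem 7

PROOF: Let $n=\lfloor m/2\rfloor$ and $s=\lceil m/2\rceil-1$. Call the coordinates $a_1,\ldots,a_n,b_1,\ldots,b_s$. The tree is a decision list, which an instance exits at its first true coordinate. The label is $1$ if that coordinate is some $a_j$. It is $0$ if that coordinate is some $b_i$, or if no coordinate is true.

The $b_i$ appear in increasing order. Each $a_j$ comes after exactly $\sigma_j$ of them, where the $\sigma_j$ are independent and uniform in $\{0,\ldots,s\}$. Ties are broken by index. The initial example is the zero vector. Fix the learner's random bits.

The adversary plays $n$ phases. In phase $j$, let $J$ be the set of values of $\sigma_j$ consistent with the history. While $|J|\ge2$, the adversary picks $i$ so that exactly $\lfloor|J|/2\rfloor$ members of $J$ are smaller than $i$. It presents the instance whose only true coordinates are $a_j$ and $b_i$. This instance has label $1$ if and only if $\sigma_j<i$, so each round shrinks $J$.

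The earlier phases determine $\sigma_1,\ldots,\sigma_{j-1}$ and do not depend on $\sigma_j$. Given these, the history of phase $j$ is a function of $\sigma_j$. So $\sigma_j$ is always uniform on $J$, and each round is a mistake with conditional probability at least $1/3$.

A round has at most three outcomes. Either the prediction is right, or the teacher names the exit coordinate of the new instance, or it names that of the instance shown. In a mistaken round both labels are determined, and for our instances the label determines the exit coordinate.

The outcomes of phase $j$ therefore form a ternary prefix code for $\sigma_j$, and the expected length of the phase is at least $\log_3(s+1)$. The expected total number of mistakes is at least $\frac n3\log_3(s+1)$. Averaging over the learner's random bits, some fixed $\sigma$ attains this bound. □
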